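# Ratio of risks of James–Stein type estimators with a heavy-tailed estimator of the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$, $p\ge3$, and let the unknown variance be estimated by an independent statistic $S^2=\sigma^2V$, where $V>0$ has a known density. We ask for which laws of $V$ the estimator $X$ can be improved. If $t^2P(V>t)$ is eventually monotone, we show that $X$ is inadmissible if and only if $E\min(V,V')^4<\infty$, where $V'$ is an independent copy of $V$. This condition is strictly weaker than the usual $EV^2<\infty$. When it holds, a single shrinkage function gives minimax estimators whose ratio of risks to $X$ has a limit below one as $p\to\infty$ and $\|\theta\|^2/(p\sigma^2)\to c<\infty$. When $EV^2<\infty$, or under a regular variation condition, we find the exact constant in the best improvement of a minimax estimator at large noncentrality. The criterion extends to independent symmetric errors of finite variance with one residual.

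## 1. Introduction

We observe $X\sim N_p(\theta,\sigma^2I_p)$ and an independent statistic $S^2=\sigma^2V$, with $\theta$ and $\sigma^2$ unknown. For an estimator $\delta(X,S^2)$ of $\theta$, put

$$R(\delta)=E\|\delta-\theta\|^2,\qquad \mathcal R(\delta)=\frac{R(\delta)}{p\sigma^2},\qquad \lambda=\frac{\|\theta\|^2}{\sigma^2}.$$

Thus $\mathcal R(\delta)$ is the ratio of the risk of $\delta$ to that of $X$, and $\delta$ is minimax when $\mathcal R(\delta)\le1$ for all $(\theta,\sigma)$.

Stein [11] proved that, with known variance, $X$ is inadmissible for $p\ge3$. For $V\sim\chi^2_n$, James and Stein [9] gave the improvement

$$\delta_{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X .$$

Casella and Hwang [6] found the limit $c/(1+c)$ for the ratio of risks with known variance, when $p\to\infty$ and $\lambda/p\to c$. Benmansour and Hamdaoui [1] obtained, for fixed $n$,

$$\lim_{p\to\infty}\mathcal R(\delta_{JS})=1-\frac{n}{n+2}\,\frac1{1+c}.\tag{1}$$

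So a variance estimator with a single degree of freedom already keeps a third of the saving. This suggests our question: *how poor may the estimator of the variance be before the saving disappears?*

The closest earlier work that we know is that of Brandwein and Strawderman [3]. They allow a general independent estimator of scale and use estimators $X+aS^2g(X)$, which have finite risk only if $EV^2<\infty$. In that case the factor $n/(n+2)$ in (1) becomes $(EV)^2/EV^2$. When $X$ and the residuals are jointly spherically symmetric, $\delta_{JS}$ dominates $X$ whatever the tails, provided the risks are finite (Cellier and Fourdrinier [7]; see [4, Section 4]). For $V\sim\chi^2_n$, Maruyama and Strawderman [10] give a sharp boundary for admissibility defined through the unbiased estimator of risk. We know of no earlier necessary condition on the law of $V$, and of no improvement on $X$ in our model when $EV^2=\infty$.

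The relevant condition turns out to be

$$E\min(V,V')^4<\infty,\tag{H}$$

where $V'$ is an independent copy of $V$. It follows from $EV^2<\infty$, since $\min(V,V')^4\le V^2V'^2$. If $P(V>t)$ is of order $t^{-2}(\log t)^{-\alpha}$, the second moment is finite for $\alpha>1$, whereas (H) holds for $\alpha>1/2$.

Section 2 reduces the problem to a scalar inequality. In Section 3 we prove that (H) is sufficient for inadmissibility when $p\ge3$, and we compute the limit of the ratio. We also prove that (H) is necessary when $t^2P(V>t)$ is eventually monotone, and that some such restriction is needed. In Section 4 we find, under a condition on the tail, the optimal replacement for $n/(n+2)$ as $\lambda\to\infty$. Section 5 treats non-Gaussian errors, and Section 6 gives examples. All the impossibility results apply to arbitrary estimators, equivariant or not.

We use Stein's identity [12] and the theorems of Karamata and Potter on regular variation [2, Section 1.5]. Bounding an improvement by the Fisher information of a smooth prior is a classical idea (see Brown [5]). The alternative between small solutions and blow-up in our scalar inequality is of the kind found by Fujita [8] for semilinear heat equations.

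## 2. Preliminary

We write $X=\theta+\sigma Z$, where $Z_1,\dots,Z_p$ are independent, have densities, and have mean $0$ and variance $1$. The *Gaussian case* is $Z\sim N_p(0,I_p)$. The variable $V>0$ is independent of $Z$ and has a density. The letter $C$ denotes positive constants that may change from line to line. Put

$$L=\log V,\qquad \mu=EV,\qquad k(u)=e^{2u}P(V>e^u).$$

Then $k$ is continuous, $k(u)\le e^{2u}$, and

$$k(u-r)\ge e^{-2r}k(u)\quad(r\ge0),\qquad E\min(V,V')^4=4\int_{\mathbb R}k^2 .\tag{2}$$

If $k$ is bounded, then $E[V(1+|L|)]<\infty$.

For a bounded positive probability density $\pi$ on $\mathbb R^p$, define

$$\pi_\sigma(x)=E\pi(x-\sigma Z),\qquad v_\sigma(x)=\sigma^{-1}E[Z\pi(x-\sigma Z)],$$

$$a_\sigma=\inf\frac{\pi_\sigma}{\pi},\qquad d_\sigma^2=\int\frac{\|v_\sigma\|^2}{\pi}.$$

**Lemma 2.1.** *Let $U$ be an observation independent of $X$ whose law depends only on $\sigma$. Let $\delta=X+g(X,U)$ satisfy $\mathcal R(\delta)\le1$ everywhere, and put $f(u)=(\int\|g(x,u)\|^2\pi(x)dx)^{1/2}$. If $a_\sigma>0$ and $d_\sigma<\infty$, then $Ef(U)^2<\infty$ and*

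$$0\le\int\{p\sigma^2-R(\delta)\}\pi(\theta)d\theta\le2\sigma^2d_\sigma Ef(U)-a_\sigma Ef(U)^2.\tag{3}$$

*a) If $\pi$ is a product of standard Cauchy densities, then $1/a_\sigma$ and $d_\sigma$ are bounded for $\sigma\le1$.*

*b) In the Gaussian case with $p\ge3$, let $\pi(\theta)\propto(\varepsilon^2+\|\theta\|^2)^{-(p-2)/2}(1+\|\theta\|^2)^{-2}$. Then $a_\sigma\to1$ and $d_\sigma^2\to I(\pi)=\int\|\nabla\pi\|^2/\pi$ as $\sigma\to0$. Moreover,*

$$\lim_{\varepsilon\to0}\frac{I(\pi)}{\int\|\theta\|^{-2}\pi(\theta)d\theta}=(p-2)^2 .$$

**Proof.** We have $E\|g\|^2\le4p\sigma^2$ and $p\sigma^2-R(\delta)=-2\sigma E(Z\cdot g)-E\|g\|^2$. Integrating against $\pi$ and substituting $x=\theta+\sigma Z$ gives

$$-2\sigma^2E\int g(x,U)\cdot v_\sigma(x)dx-E\int\|g(x,U)\|^2\pi_\sigma(x)dx .$$

The last expectation lies between $a_\sigma Ef(U)^2$ and $4p\sigma^2$. The Cauchy–Schwarz inequality now gives (3).

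a) The standard Cauchy density $w$ satisfies

$$\frac{w(x-z)}{w(x)}\ge\frac1{2(1+z^2)},\qquad\int\frac{\{w(x-z)-w(x)\}^2}{w(x)}dx=\frac{z^2}2 .$$

The first relation bounds $a_\sigma$ from below. The $i$-th coordinate of $v_\sigma$ is

$$\sigma^{-1}E\big[Z_i\{w(x_i-\sigma Z_i)-w(x_i)\}\big]\prod_{j\ne i}Ew(x_j-\sigma Z_j).$$

By the second relation and Minkowski's inequality, each factor has norm at most $2$ in $L^2(dx/w)$.

b) Here $v_\sigma(x)=-E\nabla\pi(x-\sigma Z)$, and $\log\pi$ has bounded first and second derivatives. Hence $\pi_\sigma/\pi\to1$ and $(v_\sigma+\nabla\pi)/\pi\to0$ uniformly. In polar coordinates, and up to a common factor, the numerator and denominator of the last quotient are equivalent to $(p-2)^2\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. ∎

For a function $h$ on $\mathbb R$, put

$$A_h(t)=E[Vh(t-L)],\qquad N_h(t)=E[V^2h(t-L)^2].$$

With $U=S^2$, $\sigma^2=e^{-t}$ and $h(y)=e^yf(e^{-y})$, inequality (3) becomes

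$$0\le\sigma^{-4}\int\{p\sigma^2-R(\delta)\}\pi(\theta)d\theta\le2d_\sigma A_h(t)-a_\sigma N_h(t).\tag{4}$$

Since $A_h^2\le N_h<\infty$, it follows that

$$N_h(t)\le(2d_\sigma/a_\sigma)A_h(t)\le(2d_\sigma/a_\sigma)^2.\tag{5}$$

**Lemma 2.2.** *For measurable $h\ge0$,*

$$Q(t):=\int_0^\infty e^{-2r}N_h(t+r)dr=\int_{\mathbb R}k(t-y)h(y)^2dy.\tag{6}$$

*Suppose that $k$ is bounded, that $N_h$ is bounded on $[t_0,\infty)$, and that $k(t_0-y_0)>0$. Then $\tilde h=h1_{[y_0,\infty)}$ satisfies*

$$\sup_y\int_y^{y+1}\tilde h^2<\infty,\qquad A_h(t)\le A_{\tilde h}(t)+Ce^{-t}\quad(t\ge t_0).\tag{7}$$

**Proof.** The substitution $y=t+r-L$ and Tonelli's theorem give (6). Put $u_0=t_0-y_0$. By (2), $Q(y+u_0)\ge e^{-2}k(u_0)\int_y^{y+1}h^2$, and the left side is bounded for $y\ge y_0$. Finally,

$$A_h(t)-A_{\tilde h}(t)\le N_h(t)^{1/2}P(L>t-y_0)^{1/2}\le Ce^{-t}.\qquad∎$$

The next lemma constructs the shrinkage function.

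**Lemma 2.3.** *Under (H) there is a nondecreasing function $\psi:(0,\infty)\to(0,1]$, constant on $[1,\infty)$, such that $x^{-5/4}\psi(x)$ is nonincreasing and*

$$E\psi(\rho V)^2\le\rho\,E\psi(\rho V)\qquad\text{for all }\rho>0.\tag{8}$$

**Proof.** Let $\phi(x)=\min(1,x)^{5/2}$ and, for $i\in\mathbb Z$,

$$q_i=e^{2i}E\phi(e^{-i}V)=\frac52\int_0^\infty e^{-r/2}k(i-r)dr .$$

By the Cauchy–Schwarz inequality and (2), $q\in\ell^2(\mathbb Z)$. Put $\varepsilon=1/(4\|q\|_2)$. Starting from the zero sequence, iterate the map

$$(s_i)_{i\ge0}\longmapsto\Big(\varepsilon1_{\{i=0\}}+\sum_{j\ge0}q_{i-j}s_j^2\Big)_{i\ge0}.$$

The iterates increase. By Young's inequality, the image of $s$ has norm at most $\varepsilon+\|q\|_2\|s\|_2^2$, so every iterate has norm at most $2\varepsilon$. The limit is a bounded, nonnegative, nonzero sequence satisfying

$$\sum_{j\ge0}q_{i-j}s_j^2\le Cs_i\qquad(i\ge0).\tag{9}$$

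Given any such sequence, define

$$\psi_0(x)=\Big(\sum_{j\ge0}s_j^2e^{-2j}\phi(e^jx)\Big)^{1/2}.$$

This function is positive, bounded and constant on $[1,\infty)$, and it has both monotonicity properties. If $e^{-i-1}<\rho\le e^{-i}$ with $i\ge0$, then

$$E\psi_0(\rho V)^2\le e^{-2i}\sum_jq_{i-j}s_j^2\le Ce^{-2i}s_i,$$

while the term $j=i$ alone gives

$$\rho E\psi_0(\rho V)\ge e^{-2i-1}s_i\,E\big[\phi(V/e)^{1/2}\big].$$

For $\rho>1$ we have $E\psi_0(\rho V)^2\le\psi_0(1)\rho E\psi_0(\rho V)$. So $\psi=\psi_0/C$ has all the required properties when $C$ is large. ∎

## 3. Bound and limit of the ratio of the risks, and the condition for an improvement

**Theorem 3.1.** *In the Gaussian case, assume (H) and take $\psi$ from Lemma 2.3. For $p\ge3$ put $a=p-5/2$ and*

$$\delta_\psi=\Big\{1-\psi\Big(\frac{aS^2}{\|X\|^2}\Big)\Big\}X .$$

*Then, for all $(\theta,\sigma)$,*

$$\mathcal R(\delta_\psi)\le1-\frac ap\,E\psi\Big(\frac{aS^2}{\|X\|^2}\Big)<1 .$$

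*If $\lambda/p\to c\in[0,\infty)$ and $\rho=1/(1+c)$, then*

$$\lim_{p\to\infty}\mathcal R(\delta_\psi)=\frac c{1+c}+\frac{E\{\psi(\rho V)-\rho\}^2}{\rho}\le1-E\psi(\rho V)<1.\tag{10}$$

**Proof.** By scale equivariance we take $\sigma=1$. The monotonicity properties show that $\psi$ is locally Lipschitz, with $0\le y\psi'(y)\le\frac54\psi(y)$ almost everywhere. Hence $x\mapsto x\psi(aV/\|x\|^2)$ is Lipschitz. With $Y=aV/\|X\|^2$, Stein's identity gives

$$R(\delta_\psi)=p+E[\|X\|^2\psi(Y)^2]-2E[p\psi(Y)-2Y\psi'(Y)].$$

The last bracket lies between $a\psi(Y)$ and $p\psi(Y)$. By (8), applied conditionally on $X$, the first expectation is at most $aE\psi(Y)$. This proves the bound.

As $p\to\infty$, $a/\|X\|^2\to\rho$ in probability. The functions $r\mapsto E\psi(rV)$ and $r\mapsto r^{-1}E\psi(rV)^2$ are continuous and bounded by $1$. The ratio therefore tends to $1-2E\psi(\rho V)+\rho^{-1}E\psi(\rho V)^2$, and (10) follows from (8). ∎

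**Remark 3.2.** For $V\sim\chi_n^2$, the same calculation of the limit applies to the positive part of $\delta_{JS}$, with $\psi(x)=\min\{1,x/(n+2)\}$. Truncation at $1$ strictly decreases $E\{\psi(\rho V)-\rho\}^2$. So for fixed $n$ the positive part has a limit strictly below (1), contrary to [1, Proposition 4.4].

For the converse, put $k_*(t)=\inf_{0\le u\le t}k(u)$.

**Theorem 3.3.** *Suppose that $k$ is unbounded or that $\int_0^\infty k_*^2=\infty$. Then, for every $p$ and every $Z$ as in Section 2, an estimator with $\mathcal R(\delta)\le1$ everywhere equals $X$ almost surely. In particular, $X$ is admissible.*

**Proof.** Take the prior of Lemma 2.1 a) and the function $h$ of (4). By (5), $N_h\le CA_h\le C$ on $[0,\infty)$, so $Q$ is bounded there. Since $(X,S^2)$ has a density, it is enough to show that $h=0$ almost everywhere. Suppose instead that $\int_{y_0}^{y_0+1}h^2>0$ for some $y_0$.

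By (2) and (6),

$$Q(t)\ge e^{-2}k(t-y_0)\int_{y_0}^{y_0+1}h^2 .$$

Thus $k$ is bounded, and the hypothesis gives $\int_0^\infty k_*^2=\infty$. In particular $k>0$ everywhere, so (7) holds with $t_0=0$ and this $y_0$.

Put $H(T)=\int_{-\infty}^T\tilde h^2$. By the Cauchy–Schwarz inequality, $A_{\tilde h}(t)^2\le\mu E[V\tilde h(t-L)^2]$. By (7), $H(T-L)\le H(T)+C(1+|L|)$. Consequently

$$\int_0^TN_h^2\le C\int_0^TA_h^2\le C+CE[VH(T-L)]\le C\{1+H(T)\}.$$

Since $N_h$ is bounded, the definition of $Q$ and Jensen's inequality give $\int_0^TQ^2\le C+C\int_0^TN_h^2$. Hence, for $T\ge T_1=\max(0,y_0+1)$,

$$J(T):=1+\int_0^TQ^2\le CH(T).$$

On the other hand, (6) gives $Q(T)\ge k_*(T-y_0)H(T)$. Therefore

$$J'(T)\ge C^{-1}k_*(T-y_0)^2J(T)^2\qquad(T\ge T_1).$$

Dividing by $J^2$ and integrating, we obtain $\int_{T_1}^\infty k_*(T-y_0)^2dT\le C/J(T_1)<\infty$, a contradiction. ∎

**Corollary 3.4.** *In the Gaussian case, let $p\ge3$ and let $t^2P(V>t)$ be eventually monotone. Then $X$ is inadmissible if and only if $E\min(V,V')^4<\infty$.*

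**Proof.** Sufficiency is Theorem 3.1. If (H) fails, then $k$ is positive and $\int_0^\infty k^2=\infty$. If $k$ is also bounded, its continuity and eventual monotonicity give $k\le Ck_*$ on $[0,\infty)$. So Theorem 3.3 applies whether or not $k$ is bounded. ∎

The restriction on the tail cannot simply be removed.

**Proposition 3.5.** *There is a law of $V$ that violates (H) and for which the conclusions of Lemma 2.3 and Theorem 3.1 hold.*

**Proof.** For $j\ge0$, give the interval $[e^{2^j},2e^{2^j}]$ a uniformly spread mass proportional to $e^{-2^{j+1}}$. Then $\inf_jk(2^j)>0$, so (H) fails by (2). Also $k(u)\le C\sum_je^{-2|u-2^j|}$, whence $q_i\le C\sum_je^{-|i-2^j|/2}$. It suffices to find a bounded positive solution of (9).

Let $d(l)$ be the number of ones in the binary expansion of $l\ge0$, and put $b_l=2^{-d(l)}$. If $2^j\le l$ and the first one at or above position $j$ is at position $j+r$, then $d(l-2^j)=d(l)-1+r$. Hence

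$$\sum_{j:\,2^j\le l}b_{l-2^j}^2\le d(l)\,4^{1-d(l)}\sum_{r\ge0}4^{-r}\le Cb_l .$$

Define $s_i^2=\sum_{l\ge0}e^{-|i-l|/4}b_l^2$. The convolution of $e^{-|\cdot|/2}$ and $e^{-|\cdot|/4}$ is at most $Ce^{-|\cdot|/4}$. Therefore

$$\sum_{j\ge0}q_{i-j}s_j^2\le C\sum_{l\ge0}e^{-|i-l|/4}b_l\le Cs_i,$$

where the last step is the Cauchy–Schwarz inequality. ∎

## 4. Best bound of the ratio of the risks for large noncentrality

In this section $Z$ is Gaussian, $p\ge3$, and we assume:

**(T)** Either $EV^2<\infty$, in which case we put $\beta=0$, or $k$ is regularly varying at $+\infty$ with index $\beta-1$, where $0\le\beta<1/2$.

Define

$$m(u)=E\min(V,e^u)^2=2\int_{-\infty}^uk,\qquad \kappa_\beta=\frac{\Gamma(1-\beta)}{\Gamma(1+\beta)\,\Gamma(1-2\beta)} .$$

Under (T), $k$ is bounded, $k=o(m)$, and $m$ is regularly varying with index $\beta$. In the second case of (T) we also have $k(u)=O(m(u)/u)$.

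The measure $\nu(du)=E[V^2;L\in du]$ has distribution function $m-k$. So the measures $\nu(T\,dz)/m(T)$ converge weakly as $T\to\infty$, on each half-line $(-\infty,z_0]$ with $z_0>0$. Their limit $\nu_\beta$ has distribution function $z^\beta$ for $z>0$ and no mass on $(-\infty,0)$; for $\beta=0$ it is the unit mass at $0$. The beta integral gives

$$\int_{[0,\infty)}(1+z)^{\beta-1}\nu_\beta(dz)=\int_{[0,1)}(1-z)^{-2\beta}\nu_\beta(dz)=\frac1{\kappa_\beta}.\tag{11}$$

**Lemma 4.1.** *Under (T), if $h\ge0$ and $N_h(t)$ is bounded for large $t$, then*

$$\liminf_{t\to\infty}m(t)\{2A_h(t)-N_h(t)\}\le\mu^2\kappa_\beta .$$

**Proof.** By Lemma 2.2 we may replace $h$ by $\tilde h$, and so assume $\sup_y\int_y^{y+1}h^2<\infty$. Suppose that $2A_h-N_h\ge\gamma/m$ for large $t$, with $\gamma>0$. Fix $K>1$ and put

$$W(t)=(t/T)^{\beta-1}1_{[T,KT]}(t),\qquad b(y)=\int W(y+u)\nu(du).$$

The function $W$ has total variation $2$, so

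$$\Big|\int h(y)\{W(y+l)-W(y)\}dy\Big|\le C(1+|l|).$$

Hence $\int WA_h=\mu\int Wh+O(1)$ as $T\to\infty$. Also $\int WN_h=\int bh^2$.

Fix a large $u_1$. On $[T+u_1,KT-u_1]$ we have

$$b(y)\ge K^{-1}\nu[-u_1,KT-y]\ge\frac{m(KT-y)}{2K}.\tag{12}$$

On this interval we use $2\mu Wh-bh^2\le\mu^2W^2/b$. The two remaining pieces of $[T,KT]$ contribute $O(1)$ to $\int Wh$. Thus

$$\gamma\int\frac Wm\le\mu^2\int_{T+u_1}^{KT-u_1}\frac{W^2}b+O(1).\tag{13}$$

Put $G(r)=\int_{[0,r]}(1+z)^{\beta-1}\nu_\beta(dz)$. For $1<x<K$, weak convergence gives

$$\frac{b(Tx)}{m(T)}\to x^{2\beta-1}G(K/x-1).$$

By (12) and Potter's bound, $m(T)/b(Tx)\le C(K-x)^{-1/2}$ on the range of integration. Multiply (13) by $m(T)/T$, which tends to $0$. Dominated convergence gives

$$\gamma\log K\le\mu^2\int_1^K\frac{dx}{xG(K/x-1)}=\mu^2\int_1^K\frac{dr}{rG(r-1)}.$$

The last integrand is integrable near $1$, and $G(\infty)=1/\kappa_\beta$ by (11). Dividing by $\log K$ and letting $K\to\infty$ gives $\gamma\le\mu^2\kappa_\beta$. ∎

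**Theorem 4.2.** *In the Gaussian case with $p\ge3$, assume (T). Every minimax estimator satisfies*

$$\liminf_{\lambda\to\infty}\ \lambda\,E[\min(V,\lambda)^2]\,\{1-\mathcal R(\delta)\}\le\frac{(p-2)^2}p\,(EV)^2\kappa_\beta,\tag{14}$$

*where the lower limit runs over all $(\theta,\sigma)$. Some minimax estimator attains equality.*

**Proof.** *The bound.* Suppose that $\lambda m(\log\lambda)\{p-R(\delta)/\sigma^2\}\ge\gamma>0$ for large $\lambda$. For fixed $\theta\ne0$ and $\sigma^2=e^{-t}\to0$, we have $m(\log\lambda)\sim m(t)$. With the prior of Lemma 2.1 b), Fatou's lemma and (4) give

$$\gamma\int\|\theta\|^{-2}\pi(\theta)d\theta\le\liminf_{t\to\infty}m(t)\{2dA_h(t)-aN_h(t)\}$$

for any constants $d>I(\pi)^{1/2}$ and $0<a<1$. By (5), Lemma 4.1 applies to $ah/d$. It bounds the right side by $(d^2/a)\mu^2\kappa_\beta$. Letting $d^2\to I(\pi)$, $a\to1$ and then $\varepsilon\to0$ gives $\gamma\le(p-2)^2\mu^2\kappa_\beta$.

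*Equality.* We use scale equivariant estimators and take $\sigma=1$. If $EV^2<\infty$, the James–Stein estimator with constant $(p-2)\mu/EV^2$ has

$$p-R=(p-2)^2\frac{\mu^2}{EV^2}E\|X\|^{-2},$$

and it attains equality.

Now let $EV^2=\infty$, so that $m\to\infty$. Put $\bar h=\mu\kappa_\beta1_{[0,\infty)}/m$. We claim that

$$m(t)N_{\bar h}(t)=\mu^2\kappa_\beta^2\,m(t)\int_{u\le t}\frac{\nu(du)}{m(t-u)^2}\longrightarrow\mu^2\kappa_\beta.\tag{15}$$

Fix $0<\eta<1/2$. By weak convergence and the uniform convergence theorem for $m$, the contribution of $u\le(1-\eta)t$ tends to $\mu^2\kappa_\beta^2\int_{[0,1-\eta]}(1-z)^{-2\beta}\nu_\beta(dz)$. For $u\in[t/2,t]$ we have $\nu(u-1,u]\le e^2k(u-1)\le Cm(t)/t$. So the remaining contribution is at most

$$C\,\frac{m(t)^2}t\sum_{0\le i\le\eta t}m(i)^{-2}.$$

By Karamata's theorem, its upper limit is at most $C\eta^{1-2\beta}$. Letting $\eta\to0$ and using (11) proves (15).

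For $T\ge1$, put $h(y)=\min\{1,(y-T)_+\}\bar h(y)$ and

$$\delta=\Big\{1-\frac{(p-2)S^2}{\|X\|^2}\,h\Big(\log\frac{\|X\|^2}{S^2}\Big)\Big\}X .$$

Stein's identity gives

$$p-R(\delta)=E\frac{D(\log\|X\|^2)}{\|X\|^2},\qquad D=(p-2)^2(2A_h-N_h)+4(p-2)A_{h'}.$$

We show that $D\ge0$ when $T$ is large. Since $m'/m=2k/m\to0$, we then have $h'\ge-h/8$, and it suffices to prove $N_h\le\frac32A_h$. Choose $r$ such that $E[V;|L|\le r]\ge\frac9{10}\mu$.

- If $t\ge T+r+1$, then $A_h(t)\ge\frac9{10}\mu^2\kappa_\beta/m(t+r)\ge\frac45\mu^2\kappa_\beta/m(t)$. By (15), $N_h(t)\le\frac65\mu^2\kappa_\beta/m(t)$.
- If $t<T+r+1$, then $h(t-L)\ne0$ forces $V<e^{r+1}$. Hence $N_h(t)\le e^{r+1}\mu\kappa_\beta A_h(t)/m(T)\le A_h(t)$.

Fix such a $T$; then $\delta$ is minimax. Fatou's lemma gives $\liminf m(t)A_h(t)\ge\mu^2\kappa_\beta$. Moreover $h'(y)\ge-C/(1+|y|)$, so $A_{h'}(t)\ge-C/t$, and $m(t)/t\to0$. Together with (15), this gives

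$$\liminf_{t\to\infty}m(t)D(t)\ge(p-2)^2\mu^2\kappa_\beta .$$

Since $D\ge0$ and $\|X\|^2/\lambda\to1$ in probability, Fatou's lemma gives equality in (14). ∎

For $V\sim\chi_n^2$, the theorem says that no minimax estimator improves on the factor $n/(n+2)$ for all large $\lambda$. In general, under (T), this factor becomes $\kappa_\beta(EV)^2/E\min(V,\lambda)^2$. The constant $\kappa_\beta$ equals $1$ at $\beta=0$ and tends to $0$ as $\beta\to1/2$, which is the boundary of (H).

## 5. Ratio of the risks for independent non-Gaussian errors

Theorem 3.3 did not use normality. The sufficiency of (H) also extends, under a moment condition.

**Theorem 5.1.** *Let $Z$ be as in Section 2, with $p\ge3$ and $E\|Z\|^{7/2}<\infty$, and assume (H). For suitable $\varepsilon,\eta>0$, the estimator*

$$\delta=\Big\{1-\eta\,\psi\Big(\frac{S^2}{\varepsilon^2\|X\|^2}\Big)\Big\}X$$

*satisfies $\mathcal R(\delta)<1$ for all $(\theta,\sigma)$.*

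**Proof.** By scale equivariance we take $\sigma=\varepsilon\le1$. Put $B(x)=E\psi(V/\|x\|^2)$, $B(0)=\psi(1)$ and $F(x)=B(x)x$. As functions of $\|x\|$, $B$ is nonincreasing and $\|x\|^{5/2}B$ is nondecreasing. Hence $B(x)\ge C^{-1}(1+\|x\|)^{-5/2}$. By (8), $B(x)\le\min(1,\|x\|^{-2})$, so $\|F\|\le1$. Also

$$z^t\nabla F(x)z=B(x)\Big\{\|z\|^2-\tau(x)\frac{(z\cdot x)^2}{\|x\|^2}\Big\},\qquad0\le\tau\le\frac52 .$$

Since $\psi$ is constant on $[1,\infty)$, we have $\tau(x)\to0$ as $x\to0$.

Let $\Omega=\{\varepsilon\|Z\|\le(1+\|\theta\|)/2\}$. On $\Omega$ we have $B\le CB(\theta)$ along the segment from $\theta$ to $X$. By Markov's inequality,

$$P(\Omega^c)+\varepsilon^{-1}E[\|Z\|;\Omega^c]\le C\varepsilon^{3/2}B(\theta).$$

Thus $EB(X)\le CB(\theta)$. Using $EZ=0$, we also obtain, uniformly in $\theta$,

$$\frac{E[Z\cdot F(X)]}{\varepsilon B(\theta)}=E\Big[1_\Omega\int_0^1\frac{Z^t\nabla F(\theta+u\varepsilon Z)Z}{B(\theta)}du\Big]+O(\varepsilon^{3/2}).\tag{16}$$

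On $\Omega$ the integrand is at most $C\|Z\|^2$ in absolute value.

Consider any sequences $\varepsilon_j\to0$ and $\theta_j$. Along a subsequence, either $\theta_j\to0$, or $\inf\|\theta_j\|>0$ and $\theta_j/\|\theta_j\|\to\omega$. In the first case the integrand tends to $\|Z\|^2$. In the second its lower limit is at least $\|Z\|^2-\frac52(Z\cdot\omega)^2$. By Fatou's lemma, the lower limit of (16) is at least $p-5/2\ge1/2$.

So for some $\varepsilon$, the expression (16) is at least $1/4$ for every $\theta$. By (8),

$$R(\delta)-p\varepsilon^2\le\eta^2EB(X)-2\eta\varepsilon E[Z\cdot F(X)]\le(C\eta^2-\eta\varepsilon^2/2)B(\theta).$$

This is negative for small $\eta$. ∎

**Corollary 5.2.** *Let $Z_0,\dots,Z_p$ be independent with a common symmetric density of variance $1$, and let $x^4P(|Z_0|>x)$ be eventually monotone. Suppose we observe $X_i=\theta_i+\sigma Z_i$ for $1\le i\le p$, with $p\ge3$, and one residual $U=\sigma Z_0$. Then $X$ is inadmissible if and only if*

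$$E\min(|Z_0|,|Z_1|)^8<\infty .$$

**Proof.** By symmetry $(X,U^2)$ is sufficient, and the condition is (H) for $V=Z_0^2$. If it holds, then $k$ is bounded by (2). Hence $E|Z_0|^{7/2}<\infty$, and Theorem 5.1 applies. If it fails, Theorem 3.3 applies as in Corollary 3.4. ∎

In particular, with one residual and independent Student errors on $r$ degrees of freedom, $2<r\le4$, Theorem 3.3 shows that $X$ is admissible in every dimension. Under the spherical Student law with the same marginals, $\delta_{JS}$ dominates $X$ for all $p\ge3$ [4, 7].

## 6. Illustrations

Let $X$ be Gaussian and $p\ge3$. Theorems 3.1 and 3.3 give the following table.

| Law of $V$ | $X$ is inadmissible |
|---|---|
| $\chi^2_n$ | for every $n$ |
| Fisher law $F_{n,r}$ | if and only if $r>4$, whatever $n$ |
| $\chi^2_n$, replaced with positive probability by a squared Cauchy variable | never |
| $P(V>t)\sim Ct^{-2}(\log t)^{-\alpha}$ | if and only if $\alpha>1/2$ |

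In the last row with $1/2<\alpha<1$, every James–Stein estimator $(1-aS^2/\|X\|^2)X$ with $a>0$ has infinite risk. Theorem 4.2 nevertheless applies, with $\beta=1-\alpha$. The best order of $1-\mathcal R$ that a minimax estimator can maintain for all large $\lambda$ is then $\lambda^{-1}(\log\lambda)^{\alpha-1}$.

Lemma 2.1 also handles several observations of the scale.

**Proposition 6.1.** *Let $X$ be Gaussian with $p\ge3$. Suppose that, in place of $S^2$, we observe $U=\sigma(\xi_1,\dots,\xi_n)$, where the $\xi_j$ are independent Student variables on $r>0$ degrees of freedom, independent of $X$. Then $X$ is inadmissible if and only if $nr>4$.*

**Proof.** If $nr>4$, apply Theorem 3.1 to $S^2=\min_jU_j^2$, for which $P(V>t)=O(t^{-nr/2})$.

Let $nr\le4$, and suppose that the function $f$ of Lemma 2.1, with the prior of a), is not almost everywhere zero. For $\sigma\le1$, inequality (3) gives

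$$M_\sigma:=\sigma^{-4}Ef(U)^2\le C\sigma^{-2}Ef(U)\le C.\tag{17}$$

The density of $U$ is $\sigma^{nr}\ell_\sigma(u)$, where $\ell_\sigma(u)=C\prod_j(r\sigma^2+u_j^2)^{-(r+1)/2}$ increases to $\ell_0(u)$ as $\sigma\downarrow0$. Since $M_\sigma$ is bounded, we must have $nr=4$ and $M_\sigma\to\int f^2\ell_0\in(0,\infty)$. For every $\eta>0$,

$$\sigma^{-2}Ef(U)\le\Big(\int_{\|u\|\le\eta}f^2\ell_0\Big)^{1/2}+\{M_\sigma P(\|U\|>\eta)\}^{1/2}.$$

Letting $\sigma\to0$ and then $\eta\to0$ shows that $\sigma^{-2}Ef(U)\to0$. This contradicts (17). ∎

For example, five Cauchy observations of the scale permit an improvement on $X$, and four do not.

## Conclusion

For Gaussian $X$ and eventually monotone $t^2P(V>t)$, there are only two possibilities. If $E\min(V,V')^4<\infty$, minimax estimators save a positive fraction of the risk as $p\to\infty$ and $\lambda/p\to c$, as in (1). Otherwise no estimator dominates $X$ in any dimension. Under (T), the best saving at large noncentrality is given exactly by (14).

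For oscillating tails, the conditions of Theorems 3.1 and 3.3 leave a gap. Proposition 3.5 shows that (H) is not necessary there, and we have not found an explicit criterion covering all such laws.
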